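\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Exact Stability Margins for Decentralized Linear Quadratic\\ Regulators with Arbitrary Sparsity and Delays}
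\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashyap and Lessard showed that the gain and phase margins of the linear quadratic regulator (LQR) survive decentralization over a transitively closed acyclic graph. We determine the guaranteed margins for every pattern of communication links and delays, including patterns with cycles and patterns for which synthesis is nonconvex. We work in continuous time, optimize over linear time-invariant state feedback, and take the input matrix, input weight, and noise intensity to be block-diagonal. Suppose each agent measures, without delay, the states that enter its own dynamics. Then every optimal controller tolerates simultaneous input gains between $\sqrt\kappa/(\sqrt\kappa+1)$ and $\sqrt\kappa/(\sqrt\kappa-1)$, and also simultaneous phase shifts smaller than $2\arcsin(1/(2\sqrt\kappa))$. Here $\kappa$ is the largest number of distinct information sets in a strongly connected component of the communication graph. For each pattern, these ranges are the best that hold for all plants. If the plant may contain one coupling that is measured late or not at all, no gain margin is guaranteed.
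\end{abstract}

\section{Introduction}

Vehicles in a platoon react to the vehicles ahead and behind, and generators in a power grid exchange measurements with their neighbors. In such networks information travels in both directions and takes time to arrive. An actuator error at one agent can then go around a cycle and return to its source, so robustness is a property of the whole network.

For a single decision-maker, optimality provides robustness. The LQR has gain margin $(\frac12,\infty)$ and phase margin $60^\circ$ \cite{kalman,safonov,lehtomaki}, although nothing of the kind holds under output feedback \cite{doyle}. Kashyap and Lessard \cite{KL} asked what happens when the state is divided among several decision-makers. They proved that the classical margins persist on a transitively closed directed acyclic graph, if the input matrix and input weight are block-diagonal. Their proof uses the explicit optimal controller \cite{swigart,shah} and the triangular form of its closed loop.

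Neither tool is available in general. Cycles destroy triangularity, even in the convex problems with delays studied in \cite{lamperskidoyle,lamperskilessard,KLdelay}. Structures as simple as nearest-neighbor feedback on a path are not quadratically invariant \cite{rotkowitz,cogill}, and no formula for their optimal controllers is known. We are not aware of an earlier margin guarantee for optimal controllers in either situation.

In this paper, we find the exact guaranteed margins for all sparsity and delay constraints. Optimality is among linear time-invariant (LTI) controllers, the input matrix and input weight are block-diagonal as in \cite{KL}, and the agents' noises are independent and nondegenerate. Call a maximal set of agents with identical information a \emph{team}. Suppose each agent instantly measures the states that drive it. If the inputs of team $C$ are multiplied by gains $k_C$, then every optimal controller remains stable when
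\[
\sum_{C}\bigl|1-k_C^{-1}\bigr|^2<1
\]
in each strongly connected component of the communication graph. If one of these sums exceeds $1$, there is a stable, dynamically decoupled plant on which these gains destabilize every optimal controller. The same criterion holds frequency by frequency for dynamic perturbations. In particular, the classical margins are guaranteed exactly when each component is a single team. Without the measurement assumption, the guaranteed gain margin is zero.

The guarantee follows from a variation that each team can carry out on its own. The converse is harder, because it requires control over the \emph{global} minimizers of a nonconvex problem. We obtain it by constructing the closed loop first, and then a cost for which a small Lagrange multiplier certifies global optimality.

Sections~\ref{sec:classical} and~\ref{sec:dec} recall the classical result and set up the decentralized problem. Section~\ref{sec:main} proves the guarantee and its converse. Section~\ref{sec:disc} shows that the measurement assumption is necessary and gives examples, and Section~\ref{sec:concl} concludes.

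\section{Classical LQR stability margins}\label{sec:classical}

Let $u=Fx$ be the stabilizing LQR law for $\dot x=Ax+Bu$ with weights $Q\succeq0$ and $R\succ0$. Its loop gain is $L=F(sI-A)^{-1}B$, and its input sensitivity is $S=(I-L)^{-1}$. The Kalman inequality \cite{kalman,lehtomaki} states that
\begin{equation}\label{eq:kalman}
S(\jj\omega)^*RS(\jj\omega)\preceq R\qquad\text{for all }\omega.
\end{equation}
Suppose the plant receives $\Delta u$ in place of $u$, and put $E=I-\Delta^{-1}$. Then $I-L\Delta=S^{-1}(I-SE)\Delta$, so the small gain theorem gives the following.

\begin{prop}[\cite{lehtomaki}]
The perturbed LQR loop is stable if $\Delta$ and $\Delta^{-1}$ are stable and $\|R^{1/2}ER^{-1/2}\|_\infty<1$.
\end{prop}

For $\Delta=kI$ this reads $k>\frac12$, and for $\Delta=e^{\jj\phi}I$ it reads $|\phi|<60^\circ$. In the acyclic setting of \cite{KL}, $S$ is block-triangular and $E$ is block-diagonal, so it suffices to bound the diagonal blocks of $S$. On a graph with cycles, the other blocks also enter $\det(I-SE)$.

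\section{Decentralized LQR control}\label{sec:dec}

We write $\Ht$ and $\Hi$ for the Hardy spaces of the right half-plane; see \cite{garnett} for the standard facts used below. The inner product is $\ip XY=\frac1{2\pi}\re\int\tr X(\jj\omega)^*Y(\jj\omega)\dd\omega$, and $P_+$ is the orthogonal projection of $L^2$ onto $\Ht$. Transfer functions have real impulse responses unless stated otherwise. A transfer function is \emph{causal} if it is analytic and polynomially bounded on some half-plane $\re s>\sigma$.

There are $N$ agents, and agent $i$ has state $x_i$ and input $u_i$. The plant is
\[
\dot x=Ax+Bu+w,
\]
where $w$ is white noise with intensity $W$. The cost is the stationary mean of $x^\tp Qx+u^\tp Ru$. Throughout, $B$, $R\succ0$ and $W\succ0$ are block-diagonal, $Q\succeq0$ may couple all the states, and $(Q,A)$ is detectable.

An \emph{information structure} is a matrix $\tau\in[0,\infty]^{N\times N}$ with $\tau_{ii}=0$. Agent $i$ sees $x_j$ after a delay $\tau_{ij}$, and never sees it if $\tau_{ij}=\infty$. We do not assume the triangle inequality. A block matrix $X$ is \emph{structured} if $e^{s\tau_{ij}}X_{ij}$ is causal when $\tau_{ij}<\infty$, and $X_{ij}=0$ otherwise. For $X\in\Ht$, the Paley--Wiener--Schwartz theorem shows that this means the impulse response of $X_{ij}$ vanishes on $[0,\tau_{ij})$.

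\begin{defn}
The \emph{communication graph} has an edge $j\to i$ when $\tau_{ij}<\infty$. A \emph{component} is a strongly connected component of this graph. A \emph{team} is a class of agents whose rows of $\tau$ are equal. We denote by $\kappa$ the largest number of teams in a component.
\end{defn}

Teammates see each other without delay, so each team lies in one component. Multiplication on the left by a causal matrix that is block-diagonal with respect to the teams preserves structure.

A structured controller $u=Kx$ is \emph{admissible} if its \emph{response} $\Phi_x=(sI-A-BK)^{-1}$, $\Phi_u=K\Phi_x$ lies in $\Ht$. This includes every proper rational structured controller that is internally stabilizing. The input sensitivity is
\[
S=I+\Phi_uB=\bigl(I-K(sI-A)^{-1}B\bigr)^{-1}.
\]
As in system level synthesis \cite{sls}, we often work with the response directly. Any pair in $\Ht$ with
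\begin{equation}\label{eq:affine}
(sI-A)\Phi_x-B\Phi_u=I
\end{equation}
is the response of the causal controller
\begin{equation}\label{eq:K}
K=\Phi_u\Phi_x^{-1}=S^{-1}\Phi_u(sI-A).
\end{equation}
A controller is \emph{optimal} if it minimizes, among admissible controllers,
\[
J=\|\Phi W^{1/2}\|_2^2,\qquad \Phi=\begin{bmatrix}Q^{1/2}\Phi_x\\R^{1/2}\Phi_u\end{bmatrix}.
\]

\begin{prop}\label{prop:exist}
The set of admissible responses is weakly sequentially closed in $\Ht$, and the sublevel sets of $J$ on it are bounded. If an admissible controller exists, then so does an optimal one.
\end{prop}

\begin{proof}
A bound on $J$ bounds $\Phi_u$ and $Q^{1/2}\Phi_x$. Choose $H$ with $A-HQ^{1/2}$ Hurwitz. Then $\Phi_x$ is bounded as well, because
\begin{equation}\label{eq:detect}
(sI-A+HQ^{1/2})\Phi_x=I+B\Phi_u+HQ^{1/2}\Phi_x.
\end{equation}
A weakly convergent sequence of admissible responses is bounded and converges pointwise in the right half-plane, so its limit satisfies \eqref{eq:affine}. Along the sequence, $\|\Phi_u(s)\|\le c(\re s)^{-1/2}$. By \eqref{eq:K}, there are $\sigma\ge1$ and $c'$ such that every term satisfies $\|K(s)/s\|\le c'$ on $\re s\ge\sigma$. If $\tau_{ij}<\infty$, then $e^{s\tau_{ij}}K_{ij}(s)/s$ is polynomially bounded on this half-plane and is at most $c'e^{\sigma\tau_{ij}}$ on its boundary. By the Phragm\'en--Lindel\"of principle, the latter bound holds on the whole half-plane. These bounds and the constraints $K_{ij}=0$ pass to the limit, which is therefore admissible. Existence follows because $J$ is weakly lower semicontinuous.
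\end{proof}

A \emph{perturbation} is $\Delta=\diag\{\Delta_i\}$, where each $\Delta_i$ is either real rational with $\Delta_i^{\pm1}\in\Hi$, or an invertible complex constant. The second case models phase shifts. With $v=\Delta u$ and $E=I-\Delta^{-1}$, the perturbed loop is
\[
v=(I-SE)^{-1}\Phi_uw,\qquad x=\Phi_xw+\Phi_xBEv.
\]
It is \emph{stable} if $S$, $\Phi_xB$ and $(I-SE)^{-1}$ lie in $\Hi$. We say that $\Delta$ \emph{destabilizes} the controller if $\det(I-SE)$ has a zero in the open right half-plane. Such a zero is a pole of the map from $w$ to $v$, since $(I-SE)^{-1}\Phi_uB=(I-SE)^{-1}S\Delta^{-1}-I$ and $(I-SE)^{-1}=I+(I-SE)^{-1}SE$.

\section{Main Results}\label{sec:main}

We use one assumption linking the plant to the information structure.

\begin{assumption}\label{as:sense}
If $A_{ij}\ne0$, then $\tau_{ij}=0$.
\end{assumption}

It holds for dynamically decoupled agents under any $\tau$, for nearest-neighbor control of a plant with nearest-neighbor coupling, and in the setting of \cite{KL}. We measure a perturbation by
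\[
\delta_C(\omega)=\max_{i\in C}\bigl\|R_i^{1/2}E_i(\jj\omega)R_i^{-1/2}\bigr\|,\qquad
\gamma(\Delta)=\sup_\omega\,\max_V\Bigl(\sum_{C\subseteq V}\delta_C(\omega)^2\Bigr)^{1/2},
\]
where $V$ ranges over components and $C$ over teams. For the block-diagonal matrices $B,R,W$, a subscript $C$ selects the diagonal block of team $C$. For the closed-loop maps, it selects the block columns of $C$.

\begin{thm}\label{thm:guarantee}
Consider the problem of Section~\ref{sec:dec} with any information structure, under Assumption~\ref{as:sense}. Every optimal controller satisfies
\begin{equation}\label{eq:teamkalman}
S_C^*RS_C+(\Phi_xB)_C^*Q(\Phi_xB)_C=R_C
\end{equation}
almost everywhere on the imaginary axis, for every team $C$. The perturbed loop is stable for every perturbation with $\gamma(\Delta)<1$.
\end{thm}

\begin{thm}\label{thm:converse}
Fix any information structure, with single-input agents and $R=I$. For every perturbation with $\gamma(\Delta)>1$, there are finite-dimensional data $A,B,Q,W$, with $A$ block-diagonal and Hurwitz and $Q\succ0$, such that $\Delta$ destabilizes every optimal controller.
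\end{thm}

\begin{rem}
Neither theorem assumes convexity or uniqueness of the optimum. Optimal controllers exist in Theorem~\ref{thm:converse} by Proposition~\ref{prop:exist}, since $K=0$ is admissible. On an acyclic graph, each component is one agent, and $\gamma(\Delta)<1$ is the condition of \cite{KL}, taken uniformly in $\omega$.
\end{rem}

\subsection{Proof of the guarantee}

Under Assumption~\ref{as:sense}, agent $i$ can recover its own disturbance as $w_i=\dot x_i-(Ax)_i-B_iu_i$. Reconstruction of disturbances is familiar from convex decentralized problems \cite{swigart,lamperskilessard}. The observation here is that feeding a team's own disturbance into its own input preserves \emph{every} information structure.

Let $q\in\Ht$ be rational and block-diagonal with respect to the teams. Given an admissible response, define
\begin{equation}\label{eq:variation}
\Phi_x'=\Phi_x+\Phi_xBq,\qquad \Phi_u'=\Phi_u+Sq.
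\end{equation}
This pair lies in $\Ht$ and satisfies \eqref{eq:affine}. Its controller is
\[
K'=K+q(I+Bq)^{-1}(sI-A-BK)=(I+qB)^{-1}\bigl(K+q(sI-A)\bigr).
\]
The matrix $sI-A$ is structured by Assumption~\ref{as:sense}. Hence $K'$ is structured, and so admissible.

\begin{lem}\label{lem:kalman}
If no variation \eqref{eq:variation} lowers the cost of an admissible controller, then \eqref{eq:teamkalman} holds.
\end{lem}

\begin{proof}
Put $D=\bigl[\begin{smallmatrix}0\\R^{1/2}\end{smallmatrix}\bigr]$ and $T=\Phi B+D$. The variation changes $\Phi$ to $\Phi+Tq$. Since $W$ is block-diagonal, stationarity gives $\ip{T_Cq_C}{\Phi_CW_C}=0$ for every choice of the diagonal block $q_C$. Take $q_C=UB_C^\tp W_C^{-1}/(s+a)$, with $U$ a real matrix and $a>0$. As $U$ is arbitrary,
\[
\int\frac{T_C^*\Phi_CB_C}{a-\jj\omega}\dd\omega=0.
\]
The same integral vanishes with numerator $(\Phi_CB_C)^*D_C$, since a product of two $\Ht$ functions integrates to zero. The sum of the two numerators is the Hermitian function $\Psi=T_C^*T_C-R_C\in L^1+L^2$. Thus $\int\Psi/(a-\jj\omega)\dd\omega=0$ for $a>0$, and by analytic continuation for $\re a>0$. Adding the adjoint shows that the Poisson integral of $\Psi$ is zero. Hence $\Psi=0$, which is \eqref{eq:teamkalman}.
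\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Lemma~\ref{lem:kalman} gives \eqref{eq:teamkalman}. A function in $\Ht$ with bounded boundary values is in $\Hi$, so $S$ and $Q^{1/2}\Phi_xB$ are in $\Hi$. Multiplying \eqref{eq:detect} by $B$ shows that $\Phi_xB\in\Hi$.

Rescale the inputs so that $R=I$. Then $\|S_C\|\le1$ on the axis. For a vector $v$ supported on one component $V$, the Cauchy--Schwarz inequality gives
\[
\|SEv\|\le\sum_{C\subseteq V}\delta_C(\omega)\|v_C\|\le\gamma(\Delta)\|v\|.
\]
Order the components topologically. Then $A$, $B$ and $K$ are block-triangular with respect to the components, and so is $SE$. Its diagonal blocks have $\Hi$ norm at most $\gamma(\Delta)<1$. Therefore $(I-SE)^{-1}\in\Hi$.
\end{proof}

\subsection{Proof of the converse}

All signals $u_i$ are now scalar, and $R=I$. By continuity, there are $\omega_0>0$ and a component $V$ with $\sum_{C\subseteq V}\delta_C(\omega_0)^2>1$. Write $E_0=E(\jj\omega_0)$. Let $\mathcal P$ be the space of complex $N\times N$ matrices whose $(i,j)$ entry is zero when $\tau_{ij}=\infty$.

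We construct a destabilized sensitivity $S_\circ$, and a frequency weight $\Pi\succeq I$ for which $S_\circ$ is optimal. The weight plays the role of $I+P^*P$, where $P=Q^{1/2}(sI-A)^{-1}B$. It is specified through the Gram matrix $G=S_\circ^*\Pi S_\circ$, whose diagonal team blocks must be identities by \eqref{eq:teamkalman}. We first choose target values at the frequency $\omega_0$.

\begin{lem}\label{lem:target}
There are an invertible $M_\star\in\mathcal P$ and a real symmetric $G_\star\succ0$, whose diagonal team blocks are identities, such that $M_\star^*G_\star M_\star\succ I$ and $M_\star^{-1}E_0$ has an eigenvalue of modulus greater than $1$.
\end{lem}

\begin{proof}
We take both matrices block-diagonal with respect to $V$ and its complement. On the complement, set $M_\star=2I$ and $G_\star=I$. The rest of the proof takes place on $V$.

From each team, select an agent with largest $|(E_0)_{ii}|$. If $\beta$ is the indicator vector of the selected agents, then $\|E_0\beta\|>1$. After shrinking and slightly perturbing $\beta$, we obtain a real vector $\beta$ and a complex vector $\alpha$, both without zero entries, such that
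\[
\|\alpha\|<1,\qquad \|\beta_C\|<1\ \text{ for all }C\subseteq V,\qquad |\beta^\tp E_0\alpha|>1.
\]
Set $G_\star=\beta\beta^\tp+\diag\{I-\beta_C\beta_C^\tp\}$. Its diagonal team blocks are identities, and $G_\star\succ(\alpha\beta^\tp)^*(\alpha\beta^\tp)$.

Cover the edges between distinct agents of $V$ by directed cycles, and let $\mathcal L$ be the sum of the Laplacians of these cycles. Then $\mathcal L$ has the pattern of $\mathcal P$ and $\mathcal L\1=\mathcal L^\tp\1=0$. Since $V$ is connected, $\mathcal L+\mathcal L^\tp$ is positive definite on $\1^\perp$. Hence $(t\mathcal L+I/|V|)^{-1}\to\1\1^\tp$ as $t\to\infty$. Put
\[
M_\star=\diag(\beta)^{-1}\bigl(t\mathcal L+I/|V|\bigr)\diag(\alpha)^{-1}.
\]
Then $M_\star^{-1}\to\alpha\beta^\tp$. Since $\beta^\tp E_0\alpha$ is an eigenvalue of $\alpha\beta^\tp E_0$, both claims hold for large $t$.
\end{proof}

Let $\mu=\lambda_{\min}(G_\star)/2$. Let $\W$ be the space of Fourier transforms of real matrix functions in $L^1\cap L^2$, and let $\W_+=\W\cap\Ht$. The space $\W$ is closed under products, adjoints and $P_+$, and its elements are continuous and vanish at infinity.

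The next lemma is the main step. The function $\Lambda$ will be the Lagrange multiplier of the information constraint. We must keep $\Lambda$ small while moving $G$ far from the identity. We do so by accumulating many second-order effects, as in control by highly oscillatory inputs \cite{sussmann}.

\begin{lem}\label{lem:steer}
For every $\varepsilon>0$, there are a structured $M\in I+\W_+$ with $M^{-1}\in\Hi$, and $\Lambda\in\W_+$, with the following properties. Put $\Gamma=P_+(\Lambda M^*)$ and $G=I+\Gamma+\Gamma^*$.
\begin{enumerate}
\item[(i)] The impulse response of $\Lambda_{ik}$ vanishes for $t\ge\tau_{ik}$.
\item[(ii)] $G(\jj\omega)\succeq\mu I$ for all $\omega$.
\item[(iii)] $\|M(\jj\omega_0)-M_\star\|$, $\|G(\jj\omega_0)-G_\star\|$ and $\|M\|_\infty\|\Lambda\|_\infty$ are all less than $\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: interpolating $M_\star$.} Call $X\in\mathcal P$ attainable if $X=M_0(\jj\omega_0)$ for some structured $M_0\in I+\W_+$ with $M_0^{-1}\in\Hi$. The identity is attainable. Suppose $X$ is attained by $M_0$, and $X'\in\mathcal P$ satisfies $\|X^{-1}(X'-X)\|<1$. For $\tau_{ij}<\infty$, let $U_{ij}(s)=e^{-s\tau_{ij}}(c_{ij}+c_{ij}'/(s+1))$, and set the other entries of $U$ to zero. The real coefficients can be chosen so that $U(\jj\omega_0)=X'-X$.

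The filter $f_b(s)=bs/(s^2+bs+\omega_0^2)$, with $b>0$, equals $1$ at $\pm\jj\omega_0$ and has modulus at most $1$ on the closed right half-plane. As $b\to0$, it tends to zero there, uniformly outside any neighborhood of $\pm\jj\omega_0$. So $\|f_bM_0^{-1}U\|_\infty<1$ for small $b$, and $M_0+f_bU$ attains $X'$.

The invertible elements of the complex vector space $\mathcal P$ form a path-connected set, being the complement of the zeros of a nonzero polynomial. Subdividing a path from $I$ shows that $M_\star$ is attainable. Fix an $M_0$ that attains it.

\emph{Step 2: adding small filters on separated time scales.} Choose a real smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Let $\varphi=-\psi'$, and use hats for Laplace transforms. The function $\hat\varphi\hat\psi^*$ has impulse response $\chi(t)=\int\varphi(t+r)\psi(r)\dd r$. Put $\zeta=P_+(\hat\varphi\hat\psi^*)$. Then
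\[
\zeta(0)=\int_0^\infty\chi(t)\dd t=\int\psi^2=1.
\]
All these impulse responses are smooth on $t>0$ and have compact support, and $\varphi$ and $\psi$ have mean zero. Hence, for some constant $c$,
\begin{equation}\label{eq:bump}
|\hat\varphi(\jj\omega)|+|\hat\psi(\jj\omega)|+\bigl|\zeta(\jj\omega)-1_{\{|\omega|<1\}}\bigr|\le c\min(|\omega|,|\omega|^{-1}).
\end{equation}

Consider an unordered pair of agents in different teams. Their rows of $\tau$ differ, so we can label them $i,j$ and find $k$ with $\tau_{jk}<\tau_{ik}$. Choose one such triple for each pair, and run through the list of triples $n$ times. Denote the resulting finite sequence by $(i_\ell,j_\ell,k_\ell)$, $\ell=1,2,\dots$. Put $\theta_\ell=\tau_{j_\ell k_\ell}<\infty$ and $g_\ell=(G_\star)_{i_\ell j_\ell}$. With $e_i$ the standard basis vectors and $a\ge2$, define
\begin{align*}
M(s)&=M_0(s)+\frac1{\sqrt n}\sum_\ell e^{-s\theta_\ell}\,\hat\psi(s/a^\ell)\,e_{j_\ell}e_{k_\ell}^\tp,\\
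\Lambda(s)&=\frac1{\sqrt n}\sum_\ell g_\ell\,e^{-s\theta_\ell}\,\hat\varphi(s/a^\ell)\,e_{i_\ell}e_{k_\ell}^\tp.
\end{align*}
The matrix $M$ is structured. The $\ell$th term of $\Lambda$ has impulse response supported in $[\theta_\ell,\theta_\ell+a^{-\ell}]$, so (i) holds for large $a$. For every $\omega$,
\begin{equation}\label{eq:geom}
\sum_\ell\min\bigl(|\omega|/a^\ell,\;a^\ell/|\omega|\bigr)\le4.
\end{equation}
Thus $\|M-M_0\|_\infty$ and $\|\Lambda\|_\infty$ are $O(n^{-1/2})$. Here and below, the implied constants do not depend on $n$, $a$ or $\omega$. In particular, $M^{-1}\in\Hi$ for large $n$.

\emph{Step 3: computing $G$.} Expand
\[
\Lambda M^*=\Lambda+\Lambda(M_0-I)^*+\Lambda(M-M_0)^*.
\]
If $f,h\in L^1$ and $\int f=0$, then the convolution of $\lambda f(\lambda\,\cdot)$ with $h$ tends to zero in $L^1$ as $\lambda\to\infty$. Fix $n$ and let $a\to\infty$. This fact applies to the second term. After a common rescaling of time, it also applies to each product with $\ell\ne\ell'$ in the third term. The impulse responses of all these terms therefore tend to zero in $L^1$, and this remains true after applying $P_+$. In the products with $\ell=\ell'$, the delays cancel. Taking $a>\omega_0$ large enough, depending on $n$, we get
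\[
\Gamma(\jj\omega)=\frac1n\sum_\ell g_\ell\,\zeta(\jj\omega/a^\ell)\,e_{i_\ell}e_{j_\ell}^\tp+O(n^{-1/2}).
\]
By \eqref{eq:bump} and \eqref{eq:geom}, replacing $\zeta(\jj\omega/a^\ell)$ by $1_{\{a^\ell>|\omega|\}}$ changes this by $O(1/n)$. The indices with $a^\ell>|\omega|$ consist of $r(\omega)\in\{0,\dots,n\}$ complete passes through the list and at most one partial pass. Since the diagonal team blocks of $G_\star$ are identities,
\[
G(\jj\omega)=I+\frac{r(\omega)}n(G_\star-I)+O(n^{-1/2}),\qquad r(\omega_0)=n.
\]
Every convex combination of $I$ and $G_\star$ is at least $2\mu I$. So (ii) and (iii) hold for large $n$.
\end{proof}

We now fix $\varepsilon$. The polynomial map
\[
\mathcal N(Z)=\adj(I+Z)-(1+\tr Z)I+Z
\]
has no constant or linear terms. Hence there is a constant $c_0=c_0(N,\mu)$ such that the trace norm of $\mathcal N(Z)$ is at most $c_0\tr(Z^*Z)$ whenever $\|Z\|\le1+\sqrt{2N/\mu}$. Apply Lemma~\ref{lem:steer} with $\varepsilon$ so small that $4c_0\varepsilon\le\mu$ and, at $\jj\omega_0$, we have $M^*GM\succ I$ and $M^{-1}E$ has an eigenvalue $\lambda_0$ with $|\lambda_0|>1$. Lemma~\ref{lem:target} makes this possible.

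A scalar factor now enforces $\Pi\succeq I$ at all frequencies and places an unstable pole.

\begin{lem}\label{lem:scalar}
There is a scalar $y$ with $y^{\pm1}\in\Hi\cap(1+\Ht)$ such that, for
\[
Y=yM,\qquad S_\circ=Y^{-1},\qquad\Pi=Y^*GY,
\]
the following hold. The function $\Pi-I$ is positive semidefinite, continuous, square-integrable, and vanishes at infinity. The function $\det(I-S_\circ E)$ has a zero in the open right half-plane.
\end{lem}

\begin{proof}
Let $\rho(\omega)=\lambda_{\min}(M^*GM)(\jj\omega)>0$ and $h_0=\max(0,-\frac12\log\rho)$. Since $M^*GM-I\in\W$, the function $h_0$ is even, continuous, square-integrable, and vanishes at infinity. It also vanishes near $\pm\omega_0$. For real even $h\in L^2$, set
\[
\mathcal Ch(s)=\frac1\pi\int\frac{h(\omega)}{s-\jj\omega}\dd\omega=\frac2\pi\int_0^\infty\frac{s\,h(\omega)}{s^2+\omega^2}\dd\omega.
\]
This function lies in $\Ht$, and its real part is the Poisson integral of $h$. Let $h_1\ge0$ be even, continuous and compactly supported, and put $y=\exp\mathcal C(h_0+h_1)$. The exponent has bounded real part, so $y^{\pm1}\in\Hi\cap(1+\Ht)$. On the axis, $|y|=e^{h_0+h_1}\ge\rho^{-1/2}$. This gives all the claims about $\Pi$.

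It remains to choose $h_1$. Fix $s$ in the open first quadrant. As $\omega$ runs over $(0,\infty)$, the argument of $s/(s^2+\omega^2)$ runs from $-\arg s$ to $\arg s$. The possible values of $\mathcal Ch_1(s)$ thus form a convex cone whose closure contains the sector $\{z:|\arg z|\le\arg s\}$. The cone therefore contains the interior of this sector.

Let $s\to\jj\omega_0$ within the quadrant. Then $M(s)^{-1}E(s)$ has an eigenvalue $\lambda(s)\to\lambda_0$. Also, $\mathcal Ch_0(s)$ has a purely imaginary limit, because $h_0$ vanishes near $\omega_0$. So $\log\lambda(s)-\mathcal Ch_0(s)$ tends to a point with positive real part, while $\arg s\to\pi/2$. For some $s_0$, we can therefore choose $h_1$ with $y(s_0)=\lambda(s_0)$. Then $S_\circ(s_0)E(s_0)$ has the eigenvalue $1$.
\end{proof}

For $S\in I+\Ht$, define
\[
\J_\Pi(S)=\ip{S-I}{\Pi(S-I)}+2\ip{S-I}{\Pi-I}.
\]
The constraint that $S^{-1}$ be structured is nonconvex. The next lemma is nevertheless a global optimality statement. Its column bound will be supplied by Theorem~\ref{thm:guarantee}.

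\begin{lem}\label{lem:global}
Let $S\in I+\Ht$. Suppose $S^{-1}$ is structured and each diagonal entry of $S^*\Pi S$ is at most $2$ almost everywhere on the axis. Then
\[
\J_\Pi(S)-\J_\Pi(S_\circ)\ge\frac\mu2\,\|Y(S-S_\circ)\|_2^2.
\]
\end{lem}

\begin{proof}
Let $Z=Y(S-S_\circ)=YS-I\in\Ht$. Since $G\succeq\mu I$, each column of $I+Z$ has squared norm at most $2/\mu$. Thus $\|Z\|_\infty\le1+\sqrt{2N/\mu}$.

We have $\Pi S_\circ-I=Y^*\Gamma+(\Gamma Y+Y-I)^*$, and the last term is orthogonal to $\Ht$. Expanding the quadratic functional gives
\begin{align*}
\J_\Pi(S)-\J_\Pi(S_\circ)&=\ip Z{GZ}+2\ip{S-S_\circ}{\Pi S_\circ-I}\\
&=\ip Z{GZ}+2\ip Z\Gamma=\ip Z{GZ}+2\ip{ZM}\Lambda.
\end{align*}
The information constraint turns the last term into a quadratic one. Indeed, $S^{-1}=y(I+Z)^{-1}M$, so
\[
\adj(I+Z)\,M=y^{-1}\det(I+Z)\,S^{-1}
\]
is structured. Hence
\[
(Z-\mathcal N(Z))M=(1+\tr Z)M-\adj(I+Z)M
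\]
is structured as well. It lies in $\Ht$, so it is orthogonal to $\Lambda$ by Lemma~\ref{lem:steer}(i). Consequently,
\[
|\ip{ZM}\Lambda|=|\ip{\mathcal N(Z)M}\Lambda|\le c_0\|M\|_\infty\|\Lambda\|_\infty\|Z\|_2^2\le\frac\mu4\|Z\|_2^2.
\]
Combine this with $\ip Z{GZ}\ge\mu\|Z\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We first find rational $P_\nu\in\Ht$ such that $\Pi_\nu=I+P_\nu^*P_\nu$ satisfies $\Pi_\nu-\Pi\to0$ in both $L^2$ and $L^\infty$. Let $\xi$ be an even continuous cutoff with compact support, so that $\xi^2(\Pi-I)$ is close to $\Pi-I$ in both norms. By Fej\'er's theorem, $(1+\jj\omega)\xi(\Pi-I)^{1/2}$ is a uniform limit of real Laurent polynomials in $z=(1-\jj\omega)/(1+\jj\omega)$. Multiply such a polynomial by a power of $z$ to make it stable, and divide by $1+s$. The resulting $P$ has $P^*P-\xi^2(\Pi-I)$ bounded by an arbitrarily small multiple of $1/(1+\omega^2)$, as required.

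Realize column $i$ of $P_\nu$ as $\Theta_i(sI-A_i)^{-1}B_i$, with $A_i$ Hurwitz and $B_i\ne0$. Define
\[
A=\diag\{A_i\},\quad B=\diag\{B_i\},\quad\Theta=[\Theta_1\ \cdots\ \Theta_N],\quad Q=\Theta^\tp\Theta+\eta I,\quad W=BB^\tp+\eta I.
\]
Since $(sI-A)^{-1}B$ is block-diagonal, $S^{-1}$ is structured for every admissible controller. The cost of a fixed controller is continuous and nondecreasing in $\eta\ge0$. Since $\Phi_xB=(sI-A)^{-1}BS$, its value at $\eta=0$ is
\[
\|S-I\|_2^2+\|P_\nu S\|_2^2=\J_{\Pi_\nu}(S)+\|P_\nu\|_2^2.
\]

Let $B^\dagger$ be a block-diagonal left inverse of $B$. The pair
\[
\Phi_u=(S_\circ-I)B^\dagger,\qquad\Phi_x=(sI-A)^{-1}(I+B\Phi_u)
\]
lies in $\Ht$ and has sensitivity $S_\circ$. By \eqref{eq:K}, its controller is $(I-Y)B^\dagger(sI-A)$, which is structured. Comparing with this controller, we can choose $\eta=\eta_\nu>0$ so that the sensitivity $S_\nu$ of any optimal controller satisfies
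\begin{equation}\label{eq:near}
\J_{\Pi_\nu}(S_\nu)\le\J_{\Pi_\nu}(S_\circ)+1/\nu.
\end{equation}

Take any such sequence $S_\nu$. Since $\J_{\Pi_\nu}(S)\ge\|S-I\|_2^2-2\|S-I\|_2\|\Pi_\nu-I\|_2$, the sequence $S_\nu-I$ is bounded in $\Ht$. So \eqref{eq:near} implies $\J_\Pi(S_\nu)\le\J_\Pi(S_\circ)+o(1)$. By \eqref{eq:teamkalman}, the diagonal entries of $S_\nu^*\Pi_\nu S_\nu$ are at most $1$, and $\Pi\preceq2\Pi_\nu$ for large $\nu$. Lemma~\ref{lem:global} now gives $\|S_\nu-S_\circ\|_2\to0$.

It follows that $\det(I-S_\nu E)\to\det(I-S_\circ E)$ locally uniformly in the open right half-plane. The limit has a zero there by Lemma~\ref{lem:scalar}. It is not identically zero, since it tends to $\det\Delta(\infty)^{-1}$ as $s\to+\infty$. By Hurwitz's theorem, $\Delta$ destabilizes the $\nu$th controller for all large $\nu$. The optimal controllers were chosen arbitrarily, so for all large $\nu$ it destabilizes every one of them.
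\end{proof}

\subsection{Gain and phase margins}

\begin{cor}\label{cor:margins}
In the setting of Theorem~\ref{thm:guarantee}, every optimal controller tolerates independent simultaneous gains $k_i$, and also independent simultaneous phase shifts $\phi_i$, in the ranges
\[
\frac{\sqrt\kappa}{\sqrt\kappa+1}<k_i<\frac{\sqrt\kappa}{\sqrt\kappa-1},\qquad|\phi_i|<2\arcsin\frac1{2\sqrt\kappa},
\]
where the upper gain limit is $\infty$ if $\kappa=1$. For every information structure, no wider range holds for all plants, even if all inputs receive the same gain or phase shift. If only one team in each component is perturbed, the classical margins hold.
\end{cor}

\begin{proof}
The two ranges are $|1-k_i^{-1}|<\kappa^{-1/2}$ and $|1-e^{-\jj\phi_i}|<\kappa^{-1/2}$, so Theorem~\ref{thm:guarantee} applies. For $\Delta=kI$ with complex $k\neq0$, we have $\gamma(\Delta)=\sqrt\kappa\,|1-k^{-1}|$, so Theorem~\ref{thm:converse} gives sharpness. For the last claim, each sum in $\gamma(\Delta)$ has at most one nonzero term.
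\end{proof}

These margins can be obtained without solving the nonconvex problem.

\begin{cor}\label{cor:recover}
Under Assumption~\ref{as:sense}, any admissible controller can be replaced by an admissible controller of no greater cost that satisfies the conclusions of Theorem~\ref{thm:guarantee}. The replacement is obtained from one linear least-squares problem in $\Ht$ per team.
\end{cor}

\begin{proof}
Let $\mathcal R$ be the $\Ht$ closure of the set of variations \eqref{eq:variation} of the given response. By Proposition~\ref{prop:exist}, $\mathcal R$ is a closed affine set of admissible responses, and $J$ attains its minimum on it. The minimization separates over the block columns of the teams. Applying \eqref{eq:variation} with $q$ and then with $q'$ is the same as applying it once with $q+q'+qBq'$. By continuity, $\mathcal R$ is invariant under \eqref{eq:variation}. So Lemma~\ref{lem:kalman} applies to the minimizer, and the proof of Theorem~\ref{thm:guarantee} uses nothing else about optimality.
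\end{proof}

\section{Discussion}\label{sec:disc}

The examples in \cite{KL} show that the classical margins can fail when $B$ or $R$ is not block-diagonal. Assumption~\ref{as:sense} cannot be dropped either. One coupling that violates it gives a conclusion like Doyle's \cite{doyle}.

\begin{prop}\label{prop:none}
Fix an information structure and agents $i\ne j$ with $\tau_{ij}>0$. For every real $k\notin\{0,1\}$, there is a plant whose only nonzero off-diagonal block is $A_{ij}$, such that the gain $k$ at input $i$ destabilizes the optimal controller.
\end{prop}

\begin{proof}
Take scalar states and inputs, with $R=W=I$ and
\[
\dot x_i=u_i+x_j+w_i,\qquad\dot x_l=-x_l+w_l\quad(l\ne i).
\]
Let the state cost be $(x_i-(2f+1)x_j)^2$, where $f$ is real. The inputs $u_l$ with $l\neq i$ have no effect and are zero at the optimum. The centralized LQR law is $u_i=-x_i+fx_j$. Completing the square shows that $J$ is a constant plus the variance of $\tilde u=u_i+x_i-fx_j$. At the optimum, $\tilde u$ does not respond to $w_l$ for $l\notin\{i,j\}$.

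Write the responses of $\tilde u$ to $w_i$ and $w_j$ as $p_1$ and $(p_1+p_2-f)/(s+1)$. Every choice of $p_1$ and $p_2/(s+1)$ in $\Ht$ gives a response in $\Ht$, with controller
\[
(1+p_1)u_i=(sp_1-1)x_i+p_2x_j.
\]
So the only constraint is that the impulse response of $p_2/(s+1)$ vanish on $[0,\tau_{ij})$. Let $p$ be the impulse response of $p_1$. Minimizing over $p_2$ leaves
\[
\int_0^\infty p(t)^2\dd t+\int_0^{\tau_{ij}}\Bigl(\int_0^te^{-(t-r)}p(r)\dd r-fe^{-t}\Bigr)^2\dd t.
\]
By strict convexity and homogeneity, the unique minimizer is $p=fp_0$, where $p_0$ is the minimizer for $f=1$. We have $p_0\ne0$, because for $f=1$ a small nonnegative bump in $(0,\tau_{ij})$ does better than $p=0$. The optimal sensitivity therefore has
\[
S_{ii}(s)=\frac{s\,(1+f\hat p_0(s))}{s+1}.
\]
Choose a real $s_0>0$ with $\hat p_0(s_0)\ne0$, and then choose $f$ so that $(1-k^{-1})S_{ii}(s_0)=1$.
\end{proof}

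Given an information structure and a list of permitted couplings, there are thus two cases. If some permitted coupling violates Assumption~\ref{as:sense}, no gain margin is guaranteed. Otherwise, the guaranteed margins are those of Corollary~\ref{cor:margins}, and they depend only on $\kappa$. Some examples follow.

\begin{center}
\begin{tabular}{lccc}
\hline
Information structure & $\kappa$ & Gain margin & Phase margin\\
\hline
Any acyclic graph, any delays & $1$ & $(\frac12,\infty)$ & $60^\circ$\\
Two agents, delayed two-way link & $2$ & $(2-\sqrt2,\,2+\sqrt2)$ & $41.4^\circ$\\
Nearest neighbors on a path, $N\ge3$ & $N$ & $\approx1\pm N^{-1/2}$ & $\approx N^{-1/2}$ rad\\
Complete graph, all links delayed & $N$ & $\approx1\pm N^{-1/2}$ & $\approx N^{-1/2}$ rad\\
\hline
\end{tabular}
\end{center}

The approximations are for large $N$. The last row shows that arbitrarily small delays on a complete graph remove the infinite upward gain margin. This is a statement about the worst case over plants, and the worst plant depends on the delays. The first two rows show that adding a communication link can weaken the guarantee, although it cannot increase the optimal cost.

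\section{Conclusion}\label{sec:concl}

We determined the guaranteed input margins of optimal LTI state feedback under arbitrary sparsity and delay constraints, for block-diagonal $B$, $R$ and $W$. When agents instantly measure the states that drive them, each team satisfies its own Kalman equality, and the threshold for robust stability over all plants is $\gamma(\Delta)=1$. When a coupling may go unmeasured or be measured late, no gain margin is guaranteed.

We have not decided the boundary case $\gamma(\Delta)=1$. The plants in Theorem~\ref{thm:converse} may have high order and widely separated time scales, so better margins may hold when the local state dimensions are bounded. Finally, nonlinear policies can outperform linear ones under nonclassical information \cite{witsenhausen}, and our results do not address their robustness.

\end{document}
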